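\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[round]{natbib}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}
\newcommand{\head}[1]{\par\medskip\textit{#1:}}
\newcommand{\done}{\par\nopagebreak\hfill$\blacksquare$\par\medskip}
\newcommand{\ldone}{\hfill$\square$\par\medskip}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\textbf{How Many Decisions Does It Take\\ to Select a Proportional Jury?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

Takatsuji (2026) shows that two litigants who take turns seating and striking members of a panel can each guarantee a jury that is proportional with respect to their own ranking. These methods take one action per panel member. I determine, up to constant factors, how short any method with this guarantee can be when the judge may use a public lottery. Length is the expected number of yes-or-no decisions under the recommended strategies; the guarantee must hold with certainty against any opponent. For $k$ jurors from a panel of $n$, with $2\le k\le n/2$, the optimal length is $\Theta(k)$, whatever the size of the panel. For the stronger Droop form of proportionality it is $\Theta(k\log(n/k))$. Without a lottery, a sorting network played backwards gives Droop proportionality in $O(k\log n)$ decisions, which is optimal in order when $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

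\section{Introduction}

A judge who must seat a jury does not know which members of the panel each side favors. A selection method is a way of using that private information. \citet{tak} proposes a standard for such methods: a litigant who favors some share of the panel should be able to secure that share of the seats, rounded down, and should be able to do so for every tier of their preferences at once. He calls this \textit{proportionality}, and calls a stronger version, based on the Droop quota, \textit{D-proportionality}. He shows that both can be achieved by hybrid affirmative-peremptory (HAP) methods, in which the litigants seat and strike individuals according to a fixed schedule.

An HAP method works through the entire panel. To seat 10 jurors out of 100 people it takes 100 actions, and to seat 10 out of 10,000 it takes 10,000. If the litigants' rankings are opposite, the record of their actions reveals the whole ranking. The question I study is how much of this is necessary. It matters most when the pool is large, as when a few bellwether cases must be chosen from a consolidated docket \citep{cohen}.

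To compare methods with different rules, I break every action into yes-or-no decisions and call the number of decisions the \textit{length} of the method. Naming one of $n$ people takes about $\log_2 n$ decisions, so an HAP method has length of order $n\log n$. The following table gives the shortest possible length for a jury of size $k$, where $2\le k\le n/2$. The theorems also cover larger juries.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||c|c|}
\hline
 & Proportional & D-proportional\\
\hline
With a public lottery & $\Theta(k)$ & $\Theta(k\log(n/k))$\\
\hline
Deterministic, upper bound & $O(k\log k+\log n)$ & $O(k\log n)$\\
Deterministic, lower bound & $\Omega(k+\log n)$ & $\Omega(k\log(n/k))$\\
\hline
\end{tabular}
\end{center}

The first row is the main result. A bounded number of decisions per seat is enough for proportionality. For D-proportionality, agreeing on a jury takes only a constant factor longer than reading out its members' names. The two standards, which HAP methods meet in the same number of steps, are thus separated by an unbounded factor.

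The lottery puts neither litigant's guarantee at risk. A litigant who follows the recommended strategy obtains a proportional jury for every outcome of the lottery and every behavior of the opponent. The first row gives the expected length when both follow their recommendations. An obstructive litigant can prolong the process, but only to $O(k\log n)$ decisions.

At a high level, the short methods rest on a dichotomy. If, for some $t$, one litigant's $t$ favorites are nearly the other's $t$ least favorite individuals, then both already know that set almost exactly, and they can cheaply divide the problem in two. If there is no such $t$ away from the ends of the rankings, then at every level there are many people whom both like and many whom both dislike. A random jury can then be made exactly proportional by changing a small fraction of it.

Section 2 discusses earlier work, and Section 3 defines length. Section 4 proves the lower bounds. Section 5 constructs the deterministic methods. Sections 6 and 7 construct the optimal methods with a lottery, for D-proportionality and proportionality respectively.

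\section{Related Literature}

The closest papers are \citet{tak} and \citet{cohen}. In the Quantile mechanism of Cohen et al., one party divides the population into $k$ groups and the other picks one member of each. It extends the shortlisting procedure of \citet{dek} for choosing one arbitrator. It has only two moves, but describing $k\ge2$ groups of size of order $n/k$ takes order $n\log k$ decisions. Cohen et al.\ (Example 3) also describe a proposal of Flanagan in which the parties veto whole random samples. The first step of Theorem 4 is a variant of that idea.

Length is a form of communication complexity. \citet{pr} and \citet{feige} study the communication needed for fair division under cardinal criteria such as envy-freeness and share guarantees. The requirement here is ordinal, and it imposes one inequality for every top segment of a ranking. For a single juror and an odd panel, D-proportional selection asks for a common member of two majorities. That is the game of \citet{kw} for the majority function, which is well known to need only $O(\log n)$ bits; see \citet{kp}. Theorem 3 extends their backward walk through a circuit from one token to $k$ tokens. I am not aware of earlier bounds of the optimal order for general $k$.

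Sections 6 and 7 borrow several tools. The test for whether two sets are close is from \citet{kor}. Checking larger subproblems with longer hashes is in the spirit of \citet{fknn}. The principle that random choices respect large cuts in a network is familiar from \citet{karger}. Rounding one binary digit at a time is the technique used by \citet{lsv}.

\section{Formalization of length}

Let $n=|P|$ be the size of the panel and $k=|J|$ the size of the jury, with $1\le k\le n-1$. Write $\kappa=\min\{k,n-k\}$. The members of $P$ carry a public numbering. Logarithms are in base 2, and implied constants are absolute.

Each of the litigants, L1 (she) and L2 (he), has a strict ranking of $P$. A \textit{top set} of a litigant consists of their $t$ favorite individuals, for some $t$. Any sequence of nested subsets consists of top sets of some ranking, so this covers the multi-tiered preferences of \citet{tak}. A jury is \textit{proportional} for a litigant if every top set $S$ satisfies
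\begin{equation}\label{hare}
|S\cap J|\ge\floor*{\frac{k|S|}{n}},\qquad\text{or equivalently}\qquad |S\cap J|>\frac{k|S|}{n}-1 .
\end{equation}
It is \textit{D-proportional} if every top set satisfies the stronger inequality
\begin{equation}\label{droop}
|S\cap J|\ge\ceil*{\frac{(k+1)|S|}{n}}-1 .
\end{equation}

A \textit{method} begins with a public lottery, independent of the rankings. Each outcome of the lottery determines a finite binary tree. Every internal node is a decision assigned to one litigant, and every leaf is a jury. The judge can therefore read off the jury from the lottery and the decisions. The method recommends a strategy to each litigant, which depends only on that litigant's ranking, the lottery, and the earlier decisions. A method with no lottery is \textit{deterministic}.

A method is \textit{(D-)proportional} if a litigant who follows the recommendation always obtains a jury that is (D-)proportional for them, whatever the lottery and the opponent do. Its \textit{length} is the maximum, over pairs of rankings, of the expected number of decisions when both follow their recommendations.

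\medskip
\textbf{NOTE:} Inequality \eqref{hare} is equivalent to $|S^C\cap J^C|>(n-k)|S^C|/n-1$. So $J$ is proportional for a ranking exactly when $J^C$ is proportional for the reverse ranking. In results about \eqref{hare}, I may therefore assume $k=\kappa\le n/2$.
\medskip

The constructions use the following language. Let $U$ be a set of $m$ individuals ranked by both litigants. Let $A_t$ be the $t$ members of $U$ whom L1 likes \textit{most}, and $B_t$ the $t$ members whom L2 likes \textit{least}. A \textit{target} is a function $f$ on $\{0,\dots,m\}$ with $f(0)=0$ and increments in $\{0,1\}$. A \textit{weighting} $w$ gives each member a nonnegative integer, and $w(S)$ is the total weight of $S$. Say that $w$ \textit{meets $f$ within $D$} if $w(U)=f(m)$ and
\begin{equation}\label{meet}
\forall t:\qquad w(A_t)\ge f(t)-D\qquad\text{and}\qquad w(B_t)\le f(t)+D .
\end{equation}
If $D$ is not mentioned, it is $0$. A subset is identified with its $0$--$1$ weighting. The inequalities on $A_t$ are L1's conditions and those on $B_t$ are L2's. Note that L2's top sets are the sets $U\setminus B_t$. A method \textit{secures} $f$ if it selects $f(m)$ members and each litigant's recommendation guarantees that litigant's conditions, with $D=0$.

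Three targets will be used.
\begin{itemize}
\item The \textit{Droop target} on $P$ is $f(t)=\ceil{(k+1)t/n}-1$ for $t\ge1$. It gives L1 inequality \eqref{droop}. It gives L2's top set of size $n-t$ at least $k-f(t)=\floor{(k+1)(n-t)/n}$ seats, which also implies \eqref{droop}.
\item The \textit{nearest target} is $f(t)=\floor{kt/m+1/2}$, where $k\le m$. It gives every top set $S$ of $U$, for either litigant, at least $k|S|/m-1/2$ seats.
\item The \textit{halving target} is $f(t)=\floor{t/2}$. It gives every top set $S$ of $U$, for either litigant, at least $\floor{|S|/2}$ seats.
\end{itemize}
Each of them satisfies $|f(t)-f(m)t/m|\le1$ for all $t$.

I also use the inequality of \citet{hoeffding}: a sum of $N$ independent variables, each confined to an interval of length $W$, falls at least $y\ge0$ below its mean with probability at most $\exp(-2y^2/(NW^2))$.

\section{Proportional methods cannot be too short.}

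Throughout this section, L1's ranking is uniformly random and L2's is its reverse, unless stated otherwise.

\head{Theorem 1} If $1\le k\le n-2$, every D-proportional method has length at least $\frac13\log\binom nk$.

\head{Proof} I begin with a standard entropy bound.

\head{Lemma 1.1} If each fixed jury is (D-)proportional for both litigants with probability at most $\theta$, then every (D-)proportional method has length at least $\log(1/\theta)$.

\head{Proof} Fix the lottery. Each leaf is reached with probability at most $\theta$, so the leaf reached has entropy at least $\log(1/\theta)$. The expected depth of a random leaf of a binary tree is at least its entropy. Now average over the lottery. \ldone

Let $r_1<\dots<r_k$ be the jurors' positions in L1's ranking. L1's guarantee gives $r_q\le\floor{qn/(k+1)}+1$. The same juror is L2's $(k+1-q)$th favorite juror, so his guarantee gives $n+1-r_q\le\floor{(k+1-q)n/(k+1)}+1$. Together,
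\[
\ceil*{\frac{qn}{k+1}}\le r_q\le\floor*{\frac{qn}{k+1}}+1 .
\]
This determines $r_q$ unless $qn/(k+1)$ is an integer, in which case it leaves two values. That happens for $d=\gcd(n,k+1)-1$ values of $q$. The positions of a fixed jury form a uniformly random $k$-set, so Lemma 1.1 gives the bound $\log\binom nk-d$.

We have $d\le k$. Also $d\le n-k-2$, because $d+1$ divides $n-k-1>0$. Hence $\binom nk\ge\binom{2d+2}{d}\ge3^d$. The last inequality follows by induction, as the ratio of consecutive terms is $\frac{(2d+4)(2d+3)}{(d+1)(d+3)}\ge3$. Thus $d\le\frac23\log\binom nk$. \done

When $k=n-1$, every jury is D-proportional, so the restriction on $k$ is needed.

\head{Theorem 2} If $\kappa\ge2$, every proportional method has length $\Omega(\kappa)$, and every deterministic one has length $\Omega(\kappa+\log n)$.

\head{Proof} Assume $p=k/n\le1/2$. If a jury is proportional for both litigants, the number of jurors in the first $t$ positions differs from $pt$ by less than 1. So every window of $h=\ceil{2/p}$ consecutive positions contains a juror. Since $ph\le5/2$, there are $\floor{2k/5}$ disjoint windows.

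Mark each position independently with probability $p$. A window is unmarked with probability $(1-p)^h\ge4^{-ph}\ge1/32$. The number of marks has mode $k$, and by Chebyshev's inequality it is within $2\sqrt k$ of $k$ with probability at least $3/4$. It therefore equals $k$ with probability at least $1/(7\sqrt k)$. Conditional on that event, the marks form a uniformly random $k$-set. So Lemma 1.1 applies with
\[
\theta=7\sqrt k\,(31/32)^{\floor{2k/5}} .
\]
This gives $\Omega(k)$ once $k$ exceeds a constant. For smaller $k\ge2$, at least one decision is needed: a litigant who ranks the members of a fixed jury last is owed $\floor{k(n-k)/n}\ge1$ seats outside it.

A deterministic method of length $c$ produces at most $2^c$ juries over all pairs of rankings. Every set of $\ceil{n/2}$ individuals is a possible top set and is owed a seat, so these juries cover at least half of the panel. Thus $k2^c\ge n/2$, and $\log n\le c+\log(2k)=O(c)$. \done

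\section{Sorting networks give short deterministic methods.}

A \textit{sorting network} has $n$ lines, each carrying a number, and a sequence of layers. A layer consists of comparators on disjoint pairs of lines. A comparator sends the smaller of its two input numbers to its \textit{min output} and the larger to its \textit{max output}. For every input, line $t$ must end with the $t$th smallest number. The number of layers is the \textit{depth}. \citet{aks} prove that sorting networks of depth $O(\log n)$ exist.

\head{Theorem 3} Given a sorting network of depth $\delta$, every target $f$ on $P$ with $f(n)=k$ is secured by a deterministic method that takes at most $\kappa\delta$ decisions under any play. In particular, there is a deterministic D-proportional method of length $O(\kappa\log n)$.

\head{Proof} Input line $i$ stands for panel member $i$. The judge places a token on each output line $t$ with $f(t)-f(t-1)=1$, and moves the $k$ tokens \textit{backwards} through the layers. At each comparator:
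\begin{itemize}
\item If both outputs hold tokens, both inputs receive one. If neither does, neither input does.
\item If only the min output holds a token, L1 decides which input receives it.
\item If only the max output holds a token, L2 decides which input receives it.
\end{itemize}
The jury consists of the members whose input lines end with tokens. Each decision involves one line with a token and one without, so a layer takes at most $\kappa$ decisions.

L1 privately runs the network forwards on her ranks, with 1 for her favorite. When asked, she chooses the input that carries the smaller number in her run. Fix $t$, and count the tokens that sit on numbers at most $t$ in this run. At the outputs, the count is $f(t)$. A comparator with zero or two tokens leaves it unchanged, and so does a decision of L1. A decision of L2 moves a token from the larger of two numbers to one of those two, so it cannot lower the count. Hence $|J\cap A_t|\ge f(t)$.

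L2 runs the network with 1 for his \textit{least} favorite, and chooses the input that carries the larger number. By the same argument, the corresponding count in his run never rises. Hence $|J\cap B_t|\le f(t)$. \done

By Theorem 1, this length has the optimal order whenever $k\le n-2$ and $\kappa\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For a concrete example, the network of \citet{batcher} sorts up to 128 numbers in depth 28. It selects 10 jurors from 100 in at most 280 decisions, whereas recording the actions of an HAP method takes $\log(100!)\approx525$.

\head{Theorem 4} If $\kappa\ge2$, there is a deterministic proportional method of length $O(\kappa\log\kappa+\log n)$.

\head{Proof} Assume $k\le n/2$, and let $N=\min\{n,512k^3\}$. Call a set $V\subseteq P$ of size $N$ a \textit{good sample} for a ranking if every top set $S$ satisfies
\begin{equation}\label{sample}
\frac{|S\cap V|}{N}\ge\frac{|S|}{n}-\frac1{4k}.
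\end{equation}

\head{Lemma 4.1} For each ranking, a uniformly random $V$ is good with probability at least $3/4$.

\head{Proof} This is trivial if $N=n$. Otherwise, consider the top sets of sizes $\ceil{in/(8k)}$ for $1\le i\le8k$. The share of $V$ that lies in one of them has variance at most $1/(4N)$. By Chebyshev's inequality, it falls more than $1/(8k)$ below its mean with probability at most $16k^2/N=1/(32k)$. So with probability at least $3/4$, this happens for none of them. Every top set can be reduced to one of these sets, or to the empty set, by removing at most a $1/(8k)$ share of the panel. This gives \eqref{sample}. \ldone

Draw $2h+1$ independent samples, where $h=4n^2$. By Hoeffding's inequality, a majority of them are good for a given ranking, except with probability $e^{-(2h+1)/8}<1/n!$. So there is one fixed list in which a majority of the samples are good for each ranking. (This is the argument of \citet{newman}.)

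Treat the list as a panel, and let each litigant rank the samples that are good for them first. Apply Theorem 3 with the target that jumps from 0 to 1 at $t=h+1$. In $O(\log n)$ decisions, it selects a sample $V$ among each litigant's first $h+1$, which is therefore good for them. Then apply Theorem 3 to $V$ with the nearest target, which takes $O(k\log k)$ decisions. Every top set $S$ receives at least $k|S|/n-3/4$ seats, so \eqref{hare} holds. \done

\section{With a lottery, a D-proportional jury is about as cheap to select as to name.}

\head{Theorem 5} Every target $f$ on $P$ with $f(n)=k$ and $|f(t)-kt/n|\le1$ for all $t$ is secured by a method of length $O(\log\binom nk)$. In particular, there is a D-proportional method of this length. Under any play, it takes $O(\kappa\log n)$ decisions.

\head{Proof} The methods of this section and the next are built from \textit{trials}. A trial uses a fresh part of the lottery and ends with a public proposal. Each litigant accepts the proposal exactly when it has the required form and satisfies their own conditions. The trial is repeated until both accept. A litigant who follows this recommendation is never bound by a proposal that violates their conditions.

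It is therefore enough to analyze a trial when both litigants follow their recommendations. If it then takes $C$ decisions in expectation and succeeds with probability at least $1/2$, the repetitions take at most $2(C+2)$ in expectation.

To keep the tree finite, let $\Lambda=O(\kappa\log n)$ be the bound of Theorem 3. If the whole method has not ended after $\Lambda$ decisions, the judge abandons it and uses Theorem 3. This preserves the guarantees, at most doubles the length, and limits every play to $2\Lambda$ decisions.

The trial uses two operations, splitting and repairing. I state them for weightings, which Section 7 needs. A \textit{block} is a set $U$ of some size $m$, together with two rankings of it and a target $f$.

To \textit{split} a block at $t$, list $A_t\setminus B_t=\{x_1,\dots,x_d\}$ and $B_t\setminus A_t=\{y_1,\dots,y_d\}$ in the public order. Exchange the places of $x_i$ and $y_i$ in L2's ranking, for every $i$. The two \textit{children} are the sets $A_t$ and $U\setminus A_t$, with L1's ranking and L2's modified ranking. Their targets are $s\mapsto f(s)$ and $s\mapsto f(t+s)-f(t)$. To \textit{merge} weightings of the children, combine them into a weighting $w'$ of $U$. Then give each $x_i$ the larger of $w'(x_i)$ and $w'(y_i)$, and give $y_i$ the smaller.

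\head{Lemma 5.1} If the children's weightings meet their targets within $D$, the merged weighting $w$ meets $f$ within $D$.

\head{Proof} Let $B'_s$ denote the sets $B_s$ of the modified ranking. Since $B'_t=A_t$, the assumption gives $w'(U)=f(m)$, $w'(A_s)\ge f(s)-D$ and $w'(B'_s)\le f(s)+D$ for every $s$.

In the original rankings, both litigants prefer $x_i$ to $y_i$. If $A_s$ contains just one of the two, it contains $x_i$, so $w(A_s)\ge w'(A_s)$. The sets $B_s$ and $B'_s$ contain equally many members of each pair and agree elsewhere. If $B_s$ contains just one of the two, it contains $y_i$, so $w(B_s)\le w'(B'_s)$. \ldone

Now let $z$ be a weighting with values in $\{0,\dots,W\}$, let $D\ge0$ be an integer, and let $F\subseteq U$. A \textit{repair of $z$ on $F$} is a weighting with values in $\{0,\dots,W\}$ that equals $z$ outside $F$ and meets $f$ within $D$. Let $\ell$ and $u$ equal $z$ outside $F$, with $\ell=0$ and $u=W$ on $F$. Define
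\[
\Gamma(s,t)=u(A_s\setminus B_t)-\ell(B_t\setminus A_s).
\]

\head{Lemma 5.2} (a) A repair exists if $\ell(U)\le f(m)\le u(U)$ and
\begin{equation}\label{cut}
\forall s,t\in\{0,\dots,m\}:\qquad\Gamma(s,t)\ge f(s)-f(t)-D .
\end{equation}
(b) If both litigants know $U$, $z$ and $F$, then $O((|F|+1)\log(2mW+D))$ decisions let them find the same repair, or learn that none exists.

\head{Proof} (a) The circulation theorem of \citet{hoffman} concerns a directed graph in which each arc has a nonempty interval of permitted flows, with integer or infinite endpoints. It states that an integer circulation exists if, for every set $Z$ of nodes, the lower bounds of the arcs entering $Z$ sum to at most the upper bounds of the arcs leaving $Z$.

Put $\alpha(s)=f(s)-D$ and $\beta(s)=f(s)+D$ for $0<s<m$, and put $\alpha(s)=\beta(s)=f(s)$ for $s\in\{0,m\}$. Take nodes $a_1,\dots,a_m,b_1,\dots,b_m$ and one more node $a_{m+1}=b_{m+1}$. The arcs are:
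\begin{itemize}
\item $a_{s+1}\to a_s$ with interval $[\alpha(s),\infty)$, for $1\le s\le m$;
\item $b_t\to b_{t+1}$ with interval $(-\infty,\beta(t)]$, for $1\le t\le m$;
\item for each member $v$, an arc $a_s\to b_t$ with interval $[\ell(v),u(v)]$, where $s$ and $t$ are the least indices with $v\in A_s$ and $v\in B_t$.
\end{itemize}
Let $w(v)$ be the flow on $v$'s arc in an integer circulation. The first two kinds of arcs then carry $w(A_s)$ and $w(B_t)$, so $w$ is a repair.

Hoffman's condition is automatic if an arc of the first kind leaves $Z$, if an arc of the second kind enters $Z$, or if $Z$ contains every node. The remaining sets are $Z=\{a_1,\dots,a_s,b_1,\dots,b_t\}$ with $0\le s,t\le m$. For these, the condition reads $\Gamma(s,t)\ge\alpha(s)-\beta(t)$. This follows from \eqref{cut} unless both $s$ and $t$ lie in $\{0,m\}$. In those four cases, it is trivial or follows from $\ell(U)\le f(m)\le u(U)$.

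(b) L1 reports her ranking of $F$. For each $0\le j\le|F|$, she also reports the maximum of $f(s)-D-z(A_s\setminus F)$ over all $s$ with $|A_s\cap F|=j$. This is the least total weight that her $j$ favorites in $F$ must receive. L2 reports his ranking of $F$ and the analogous upper bounds. Both now know the set of repairs, and they take the lexicographically first. \ldone

Fix an integer $W\ge1$ and numbers $p$ and $M$, where $M$ is at least a sufficiently large absolute constant $M_0$. Assume that
\begin{equation}\label{param}
\begin{gathered}
W\le M^{0.01},\qquad \min\{p,W-p\}\ge M^{-0.01},\\
\forall s,t:\quad |f(s)-f(t)-p(s-t)|\le2 .
\end{gathered}
\end{equation}
The condition on $f$ passes from a block to its children. Let the lottery give the members independent \textit{default weights} $z(v)\in\{0,\dots,W\}$, each with mean $p$.

Call a block \textit{large} if $m>M$, and \textit{small} otherwise. In a large block, let $L=\ceil{\sqrt m}$. Its \textit{checkpoints} are the multiples of $L$ in $[m^{0.9},m-m^{0.9}]$. Let $E$ consist of the first and last $\ceil{2m^{0.9}}$ members of each of its two rankings. Let $R$ contain each member independently with probability $m^{-0.1}$.

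\head{Lemma 5.3} Suppose that a large block has $|A_r\sd B_r|>4L$ at every checkpoint $r$. Then $z$ has a repair on $E\cup R$ with $D=0$, except with probability at most $(m+1)^2\exp(-m^{0.26})$.

\head{Proof} I verify \eqref{cut} with $D=0$. Its cases $(m,0)$ and $(0,m)$ give the other hypothesis of Lemma 5.2. Fix $s$ and $t$, and let $d=|A_s\sd B_t|$.

Suppose that $d\le L$, so that $|s-t|\le L$. If a checkpoint $r$ were within $L$ of $s$, then
\[
|A_r\sd B_r|\le|r-s|+d+|t-r|\le4L,
\]
contrary to assumption. So $s\notin[m^{0.9},m-m^{0.9}]$. Thus $s$ and $t$ are both at most $2m^{0.9}$ or both at least $m-2m^{0.9}$, and $A_s\sd B_t\subseteq E$. It follows that
\[
\Gamma(s,t)=W|A_s\setminus B_t|\ge\max\{s-t,0\}\ge f(s)-f(t).
\]

Suppose instead that $d>L$. Replacing $E\cup R$ by $R$ can only lower $\Gamma(s,t)$. After this replacement, $\Gamma(s,t)$ is a sum of $d$ independent terms, each confined to an interval of length $W\le m^{0.01}$. By \eqref{param},
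\[
\mathbb E\,u(v)=p+m^{-0.1}(W-p)\ge p+m^{-0.11},
\]
and likewise $\mathbb E\,\ell(v)=p-m^{-0.1}p\le p-m^{-0.11}$. Since $|A_s\setminus B_t|-|B_t\setminus A_s|=s-t$, the mean of $\Gamma(s,t)$ is at least $f(s)-f(t)+dm^{-0.11}-2$. By Hoeffding's inequality, \eqref{cut} fails with probability at most
\[
\exp\left(-\frac{2(dm^{-0.11}-2)^2}{dm^{0.02}}\right)\le\exp(-dm^{-0.24})\le\exp(-m^{0.26}).
\]
Now sum over $s$ and $t$. \ldone

I next combine these operations into the \textit{split-or-repair procedure}. It starts from a publicly known set $U$. It relies on a \textit{base procedure} for small blocks, which must take $O(m\log M)$ decisions in the worst case. Whenever both litigants hold the same set of members, the base procedure must give both the same weighting, with values in $\{0,\dots,W\}$, that meets the block's target within $D$.

The sizes and targets of the blocks will be public, but their members will not. Each litigant keeps a private copy of each block, and names its members by their places in the public order within that copy. A \textit{parity} of a set is the parity of its intersection with a fresh random set supplied by the lottery. That random set is uniform unless stated otherwise.

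\medskip
\textit{Downward pass.} Starting from $U$, treat each large block as follows.
\begin{enumerate}
\item For each checkpoint $r$, L1 reports $\ceil{m^{0.1}}$ parities of $A_r$, using random sets that contain each individual independently with probability $1/(2L)$. L2 compares them with the parities of $B_r$. If $d=|A_r\sd B_r|$, each comparison is a mismatch with probability $\pi(d)=\frac12(1-(1-1/L)^d)$. He calls $r$ \textit{close} if the fraction of mismatches is below the average of $\pi(4L)$ and $\pi(8L)$. He announces the first close checkpoint, or that there is none.
\item If he announces $t$, then L1 reports $\ceil{m^{0.6}}$ parities of $A_t$, and L2 does the same for $B_t$. Each looks for a $t$-element subset of the block that has the other's parities and differs from their own set in at most $8L$ members. Each takes the first such subset to be the other's set, or uses their own set if there is none. Each then splits their copy of the block at $t$.
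\end{enumerate}

\textit{Upward pass.} Each litigant starts with the weighting $z$ and treats children before parents.
\begin{enumerate}
\setcounter{enumi}{2}
\item In a small block, they run the base procedure. In a block that was split, each merges the children's weightings. In a large block that was not split, they report the ends of their rankings to form $E$, draw $R$, and seek a repair on $E\cup R$ with $D=0$. If there is none, they keep $z$.
\item In every large block, they then compare $\ceil{m^{0.6}}$ parities of the binary encodings of their weightings. Each also says whether the total weight is right and their own conditions hold within $D$. If any check fails, they \textit{reset} the block: they report their full rankings of it, and adopt the $0$--$1$ weighting given by Theorem 3.
\end{enumerate}

A block \textit{errs} if step 1 fails to call some checkpoint with $d\le4L$ close, if it calls some checkpoint with $d\ge8L$ close, or if a litigant obtains the wrong set in step 2. A block is \textit{sound} if none of its proper ancestors errs. The litigants' copies of a sound block have the same members. In other blocks they may not, but the procedure still runs: messages are self-delimiting, and a litigant who cannot interpret a message in step 3 leaves their weights unchanged.

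An \textit{alteration} is a change that L1 makes to one entry of her weighting.

\head{Lemma 5.4} The split-or-repair procedure has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $3/4$, both litigants end with the same weighting of $U$, which has values in $\{0,\dots,W\}$ and meets $f$ within $D$.
\item[(b)] The sound small blocks are disjoint and have size at least $\min\{|U|,M^{0.9}\}$. They, their rankings and their targets are independent of $z$.
\item[(c)] Apart from the base procedure in sound small blocks, the expected number of decisions and alterations is $O(|U|M^{-0.05})$.
\end{enumerate}

\head{Proof} The downward pass does not use $z$, and each child of a block of size $m$ has size at least $m^{0.9}$. This proves (b).

A sound small block always ends with a common weighting that meets its target within $D$. A sound large block can fail to do so only if two different weightings pass the comparison in step 4, which has probability at most $2^{-m^{0.6}}$. Applied to $U$, this proves (a).

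For (c), I first bound the cost of errors and resets. Condition on the downward pass up to the creation of a sound large block of size $m$. The function $\pi$ is increasing, and $\pi(8L)-\pi(4L)$ is bounded below by a positive constant, because $1/4\le(1-1/L)^L\le1/e$. By Hoeffding's inequality, step 1 errs with probability $\exp(-\Omega(m^{0.1}))$. If it does not, the correct set in step 2 is among at most $(m+1)^{8L}$ candidates. Each wrong candidate has the reported parities with probability at most $2^{-m^{0.6}}$.

If the block does not err, it is reset only if one of its children, which are sound, ends incorrectly, or if the repair promised by Lemma 5.3 does not exist. For large $M_0$, the block therefore errs or is reset with probability at most $m^{-3}$. In every case, the block and its fewer than $2m$ descendants take $O(m^2\log m)$ decisions and alterations in total. So errors and resets, including all work in unsound blocks, add $O(1)$ in expectation per sound large block. There are $O(|U|M^{-0.9})$ large blocks.

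It remains to count the ordinary work in sound large blocks. One that is not split takes $O(m^{0.9}\log m)=O(mM^{-0.05})$ decisions and alterations in expectation, by Lemma 5.2(b). These blocks are disjoint.

A block that is split takes $O(m^{0.6})$. Its smaller child has some size $r\ge m^{0.9}$, so this is $O(r^{2/3})$. Charge $O(r^{-1/3})$ to each member of L1's copy of that child. The values of $r$ at which a given individual is charged are all at least $M^{0.9}$, and each is at most half the previous one. That individual's charges thus sum to $O(M^{-0.3})$. This proves (c). \ldone

To finish the proof of Theorem 5, let $g=n/\kappa\ge2$. Run the procedure on $P$ with
\[
W=1,\qquad D=0,\qquad p=k/n,\qquad M=\max\{M_0,g^{100}\}.
\]
Then \eqref{param} holds. Use Theorem 3 as the base procedure. A small block of size $m$ must seat some number $j$ of its members with $|j-pm|\le2$. Since $m\ge g$, we have $\min\{j,m-j\}\le m/g+2\le3m/g$. The sound small blocks therefore take $O((n/g)\log M)=O(\kappa\log g)$ decisions in total. Everything else takes $O(n/g^5)$ in expectation.

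If L1's weighting is a set of $k$ individuals, she proposes it, using $\ceil{\log\binom nk}$ decisions. Otherwise she proposes an arbitrary jury. By Lemma 5.4(a), this trial succeeds with probability at least $3/4$. Finally, $\kappa\log g\le\log\binom nk$. \done

\head{Corollary 5.1} Suppose that two agents with private rankings divide $n\ge2$ items. For every $t$, the first must receive at least $\ceil{t/2}$ of her $t$ favorites, and the second at least $\floor{t/2}$ of his, as alternating picks would guarantee. With a public lottery, $\Theta(n)$ expected bits are necessary and sufficient to determine such a division publicly.

\head{Proof} Give $J$ to the first agent and the rest to the second. Let $B_t$ be the second agent's $t$ favorite items, and apply Theorem 5 with $f(t)=\ceil{t/2}$. If the agents have the same ranking, the division is unique, so the argument of Lemma 1.1 gives the lower bound $\log\binom{n}{\ceil{n/2}}$. \done

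\section{With a lottery, a bounded number of decisions per seat gives proportionality.}

\head{Theorem 6} There is a proportional method of length $O(\kappa)$. Under any play, it takes $O(\kappa\log n)$ decisions.

\head{Proof} The plan is to halve the panel repeatedly until $O(k)$ individuals remain. Apply the trials of Theorem 5 to a public set $U$ with the halving target, and give the selected members weight 2. (If $|U|\le1$, select nobody.) In $O(|U|)$ expected decisions, this yields a public weighting with $w(U)\le|U|$ and $w(S)\ge|S|-1$ for every top set $S$ of $U$. Call this \textit{exact halving}.

Exact halving is too expensive while $U$ is much larger than the jury. The next lemma accepts an error of about $G^5$ and reduces the cost by a factor of almost $G^7$. The proof of the theorem depends on the second exponent being larger than the first.

\head{Lemma 6.1} There is a constant $G_0$ such that the following holds for every integer $G\ge G_0$ and every public set $U$. In $O((1+|U|/G^7)\log G)$ expected decisions, the litigants can adopt a public weighting $w$ with even values at most $2G^4$, such that $w(U)\le|U|$ and
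\[
w(S)\ge|S|-G^5-1\qquad\text{for every top set $S$ of $U$, for either litigant.}
\]

\head{Proof} Suppose first that $|U|<G^8$. Pair the members in the public order, and let the lottery give weight 2 to one member of each pair. Everyone else gets weight 0. Then $w(S)-|S|$ is a sum of at most $G^8$ independent random signs, minus at most 1. By Hoeffding's inequality, some top set violates the bound with probability at most $2G^8e^{-G^2/2}\le1/2$. So this is a trial with no decisions other than the two responses.

Now suppose that $|U|\ge G^8$. Run the split-or-repair procedure with
\[
f(t)=t,\qquad p=1,\qquad W=2G^4,\qquad D=G^5,\qquad M=W^{100},
\]
and with default weights
\[
z(v)=\begin{cases}
G^4&\text{with probability }G^{-7},\\
2&\text{with probability }(1-G^{-3})/2,\\
0&\text{otherwise.}
\end{cases}
\]
These have mean 1, and \eqref{param} holds. The base procedure seeks a repair on the set $F$ of members with $z(v)=G^4$. If there is none, it gives everyone weight 1, which meets the target exactly.

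Consider a sound small block. By Lemma 5.4(b), its size satisfies $G^8\le m\le M$, and its default weights are still independent with the above distribution. Let $\xi$ be either $u(v)-1$ or $1-\ell(v)$. In both cases $\mathbb E\,\xi=G^{-3}$ and $\mathbb E\,\xi^2\le1+4G\le5G$. Put $\lambda=1/(10G^4)$. Since $|\lambda\xi|\le1$, and $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\begin{equation}\label{mgf}
\mathbb E\,e^{-\lambda\xi}\le1-\lambda G^{-3}+5G\lambda^2=1-\frac1{20G^7}.
\end{equation}
Moreover,
\[
\Gamma(s,t)-(s-t)=\sum_{v\in A_s\setminus B_t}(u(v)-1)+\sum_{v\in B_t\setminus A_s}(1-\ell(v))
\]
is a sum of independent variables of this kind. By Markov's inequality and \eqref{mgf}, it is below $-D$ with probability at most $e^{-\lambda D}=e^{-G/10}$. Likewise, the sum of $u(v)-1$ over the whole block is negative with probability at most $(1-1/(20G^7))^m\le e^{-G/20}$, and the same holds for $1-\ell(v)$. By Lemma 5.2(a), a repair exists except with probability
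\[
(M+1)^2e^{-G/10}+2e^{-G/20}\le G^{-7},
\]
provided that $G_0$ is large. The base procedure in this block thus takes $O(mG^{-7}\log G)$ decisions and at most $2mG^{-7}$ alterations in expectation.

Since $M^{-0.05}\le G^{-7}$, Lemma 5.4 shows that the whole procedure takes $O(|U|G^{-7}\log G)$ decisions and at most $C|U|G^{-7}$ alterations in expectation, for an absolute constant $C\ge1$. Let $h=\ceil{4C|U|G^{-7}}$, which is at most $|U|$ for large $G_0$. If L1's weighting differs from $z$ in at most $h$ places, she proposes it. Otherwise the trial fails. There are at most
\[
\binom{|U|}{h}(W+1)^h\le\left(\frac{e|U|(W+1)}{h}\right)^h
\]
such weightings, so the proposal takes $O(h\log G)$ decisions. By Lemma 5.4(a) and Markov's inequality, the trial succeeds with probability at least $1/2$.

The adopted weighting has total $|U|$ and gives each top set $S$ at least $|S|-G^5$. For its parity, call a member \textit{heavy} if $z(v)=G^4$. Every member of odd weight is heavy or was altered. The expected number of heavy members, summed over all the trials that are run, is at most $2|U|G^{-7}$. So the set $O$ of members with odd weight has expected size $O(h)$. Subtract 1 from each weight in $O$, and add an exact halving of $O$. This takes $O(h)$ expected decisions. It makes all weights even, keeps them at most $2G^4$, does not raise the total, and costs each top set at most 1. \ldone

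Assume $k\le n/2$. If $n<16k$, Theorem 5 already gives length $O(k)$. Otherwise, the method has three parts.

\medskip
\textit{Sampling.} Let $N=\min\{n,512k^3\}\ge16k$. The lottery proposes samples $V$ of size $N$ until both litigants accept one as good. By Lemma 4.1, this takes $O(1)$ expected decisions.

\medskip
\textit{Rounding.} Choose the integer $j\ge0$ with $16k\le N/2^j<32k$. Let $x$ give weight 1 to each member of $V$ and 0 to everyone else. There are stages $i=0,\dots,j-1$. At the start of stage $i$, every weight will be a nonnegative multiple of $2^i$, and the total will be at most $N$.

At stage $i$, let $U_i$ be the set of individuals whose weight is an odd multiple of $2^i$, and let $G_i=\floor{2^{(j-i)/6}}$. Call the stage \textit{early} if $G_i\ge G_0$, and \textit{late} otherwise. Obtain a weighting $w$ of $U_i$ from Lemma 6.1 with $G=G_i$ in an early stage, and from exact halving in a late one. For each $v\in U_i$, replace $x(v)$ by
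\[
x(v)+2^i(w(v)-1).
\]
All weights are now nonnegative multiples of $2^{i+1}$, and the total has not risen.

We have $|U_i|\le N/2^i<32k\cdot2^{j-i}=O(kG_i^6)$. An early stage therefore takes $O((1+k/G_i)\log G_i)$ expected decisions. The $G_i$ grow geometrically with $j-i$, and $j=O(\log(2k))$, so the early stages take $O(j^2+k)=O(k)$ in total. There are $O(1)$ late stages, and each has $|U_i|=O(k)$.

Take $G_0$ large enough that $\sum1/G_i\le1$, where the sum is over the early stages. Since $2^iG_i^6\le2^j$,
\begin{equation}\label{sum}
\sum_{i\text{ early}}2^iG_i^5\le2^j .
\end{equation}
After the early stages, every weight is at most $1+\sum_{i\text{ early}}2^i(2G_i^4-1)\le2^j$. A late stage preserves this bound, because an odd multiple of $2^i$ that is at most $2^j$ is at most $2^j-2^i$. So at the end, $x$ equals $2^j$ on some set $T$ and 0 elsewhere, and $|T|\le N/2^j<32k$.

Let $S$ be a top set of $P$ for either litigant. Then $S\cap U_i$ is a top set of $U_i$. By \eqref{sum}, the stages reduce $x(S)$ by at most $2^j+\sum_{i<j}2^i<2\cdot2^j$ in total. Hence $|S\cap T|\ge|S\cap V|/2^j-2$. Taking $S=P$ shows that $|T|>k$. Using \eqref{sample},
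\[
\frac{|S\cap T|}{|T|}\ge\frac{2^j|S\cap T|}{N}\ge\frac{|S\cap V|}{N}-\frac1{8k}\ge\frac{|S|}{n}-\frac3{8k}.
\]

\textit{Seating.} Apply Theorem 5 to $T$ with the nearest target. This takes $O(|T|)=O(k)$ expected decisions and gives
\[
|S\cap J|\ge\frac{k|S\cap T|}{|T|}-\frac12\ge\frac{k|S|}{n}-\frac78 ,
\]
which implies \eqref{hare}.

Each inequality used for a litigant's top sets was checked by that litigant before the relevant proposal was adopted. The guarantee therefore holds for every lottery outcome and every opponent. The cutoff from Section 6, with the Droop target as the fallback, gives the bound under any play. \done

\head{Intuition} When the rankings are opposite, the Droop quota leaves at most two candidates for each seat, so the litigants must in effect name the jurors. Ordinary proportionality leaves about $n/k$ candidates for each seat. This is enough room for the lottery to supply nearly all of the information in the names, while the litigants supply only corrections.

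\section{Conclusion}

The guarantees of HAP methods do not require an action for every member of the panel. With a public lottery and $2\le k\le n-2$, the shortest proportional method has length $\Theta(\min\{k,n-k\})$, and the shortest D-proportional method has length $\Theta(\log\binom nk)$. These results count communication and not private deliberation, and the constants in Sections 6 and 7 are far too large for a courtroom. The method of Section 5 is simple to administer with any sorting network. For deterministic methods, the bounds match for D-proportionality when $\kappa\le n^{1-\varepsilon}$, and for proportionality when $\kappa\log\kappa=O(\log n)$. The other deterministic cases remain open. For example, I do not know whether half of a panel can be selected proportionally in $O(n)$ decisions without a lottery.

\begin{thebibliography}{99}

\bibitem[Ajtai et al.(1983)]{aks} Ajtai, M., J. Koml\'os, and E. Szemer\'edi (1983). Sorting in $c\log n$ parallel steps. \textit{Combinatorica} 3, 1--19.

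\bibitem[Batcher(1968)]{batcher} Batcher, K. E. (1968). Sorting networks and their applications. \textit{AFIPS Spring Joint Computer Conference}, 307--314.

\bibitem[Cohen et al.(2026)]{cohen} Cohen, A., A. Klement, Z. Neeman, and E. Solan (2026). Adversarial selection. arXiv:2603.24727.

\bibitem[de Clippel et al.(2014)]{dek} de Clippel, G., K. Eliaz, and B. Knight (2014). On the selection of arbitrators. \textit{American Economic Review} 104, 3434--3458.

\bibitem[Feder et al.(1995)]{fknn} Feder, T., E. Kushilevitz, M. Naor, and N. Nisan (1995). Amortized communication complexity. \textit{SIAM Journal on Computing} 24, 736--750.

\bibitem[Feige(2024)]{feige} Feige, U. (2024). Low communication protocols for fair allocation of indivisible goods. Preprint.

\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58, 13--30.

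\bibitem[Hoffman(1960)]{hoffman} Hoffman, A. J. (1960). Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. \textit{Proceedings of Symposia in Applied Mathematics} 10, 113--127.

\bibitem[Karchmer and Wigderson(1990)]{kw} Karchmer, M., and A. Wigderson (1990). Monotone circuits for connectivity require super-logarithmic depth. \textit{SIAM Journal on Discrete Mathematics} 3, 255--265.

\bibitem[Karger(1999)]{karger} Karger, D. R. (1999). Random sampling in cut, flow, and network design problems. \textit{Mathematics of Operations Research} 24, 383--413.

\bibitem[Kozachinskiy and Podolskii(2020)]{kp} Kozachinskiy, A., and V. Podolskii (2020). Multiparty Karchmer--Wigderson games and threshold circuits. arXiv:2002.07444.

\bibitem[Kushilevitz et al.(2000)]{kor} Kushilevitz, E., R. Ostrovsky, and Y. Rabani (2000). Efficient search for approximate nearest neighbor in high dimensional spaces. \textit{SIAM Journal on Computing} 30, 457--474.

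\bibitem[Lov\'asz et al.(1986)]{lsv} Lov\'asz, L., J. Spencer, and K. Vesztergombi (1986). Discrepancy of set-systems and matrices. \textit{European Journal of Combinatorics} 7, 151--160.

\bibitem[Newman(1991)]{newman} Newman, I. (1991). Private vs.\ common random bits in communication complexity. \textit{Information Processing Letters} 39, 67--71.

\bibitem[Plaut and Roughgarden(2017)]{pr} Plaut, B., and T. Roughgarden (2017). Communication complexity of discrete fair division. arXiv:1711.04066.

\bibitem[Takatsuji(2026)]{tak} Takatsuji, E. (2026). Selecting proportional juries. arXiv:2607.03980.

\end{thebibliography}

\end{document}
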